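# Estimating the Marginal Densities of Random Curves at the Minimax Rate via Within-Curve Increments

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the estimation of the marginal densities of a random process from $m$ independent curves, each recorded at $n$ random times. Rommel, Bonnans, Gregorutti and Martinon studied the pointwise consistency of estimators that pool the observations of a time bin. We determine the minimax risk of this problem up to constants, in pointwise and uniform loss, for all $m$ and $n$, all Hölder regularities of the marginals, and every concave modulus of continuity of the paths. The optimal estimator combines increments of individual curves across dyadic time scales, and it can converge polynomially faster than every binned kernel estimator. In particular, two points per curve can give a better exponent than one.

*Keywords:* density estimation, functional data analysis, minimax rates, multilevel methods

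## 1. Introduction

The Mean Marginal Likelihood of Rommel et al. (2021) scores a new curve by averaging over time the rescaled marginal densities $f_t$ of a random process. These densities must be learned from $m$ curves, each recorded at $n$ random times. The main theorem of that paper states that a density estimator applied to the data of a shrinking time bin converges in probability to $f_t(z)$, for fixed $t$, $z$ and $n$. A second theorem gives mean-square convergence for kernel estimators. Neither provides a rate or uniform convergence. We ask how accurately $f_t$ can be estimated in this model, and by which method.

For $n=1$ the problem is conditional density estimation, whose minimax theory is well developed (Efromovich, 2007; Bertin et al., 2016). Yao et al. (2025) treat independent snapshots at fixed times. For $n\ge2$, the closest benchmark concerns the mean of noisy curves, for which Cai and Yuan (2011) found a transition from the rate of $mn$ independent points to the rate of $m$ complete curves. Shimizu (2024) analyzes pooled kernel estimators, including density estimators, for clustered data. For clusters of bounded size, the use of within-cluster correlation in kernel regression improves the asymptotic variance by a constant factor (Wang, 2003).

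The value of following individual particles has recently been studied for other targets. Yi et al. (2026) compare trajectories and snapshots for estimating a velocity field, and Kim (2026) considers forecasting in Wasserstein distance. We know of no minimax result for the marginal densities of curves observed at $n\ge 2$ random times.

**Core Contribution.** In section 2 we construct an estimator that uses pairs of nearby observations of the same curve, and we state matching upper and lower bounds (theorem 1). For Hölder paths, they reveal a third regime besides the sparse and dense ones (theorem 2). Section 3 shows that binned kernel estimators miss this regime. Section 4 derives an almost sure rate for the Mean Marginal Likelihood, uniform over all test curves. The main proofs are in the appendices.

## 2. Multilevel Marginal Density Estimator

### 2.1. Observation Model

Let $\mathbb T=[0,1]$ and $E=[0,1]^d$. Let $Z=(Z_t)_{t\in\mathbb T}$ be a continuous process with values in $E$ and marginal densities $f_t$. Given independent copies $Z^1,\dots,Z^m$, we observe
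$$\big(T_i^r,\,Z^r_{T_i^r}\big),\qquad 1\le r\le m,\quad 1\le i\le n .$$
The times are i.i.d. with density $\nu$ and independent of the curves. This is the model of Rommel et al. (2021), with a cube as state space.

We call *modulus* a nondecreasing function $\omega:(0,1]\to(0,\infty)$ such that $\omega(u)/u$ is nonincreasing. The Hölder norm $\|\cdot\|_a$ is the maximum of the suprema of the derivatives of orders $0,\dots,\lceil a\rceil-1$ and of the $(a-\lceil a\rceil+1)$-Hölder constants of the highest ones. We fix $\alpha,\beta>0$, $L>1$ and a modulus $\omega$.

**Assumption 1.** The sampling density satisfies $0<\nu_-\le\nu\le\nu_+<\infty$.

**Assumption 2.** For all $z$ and $t$, $\|s\mapsto f_s(z)\|_\alpha\le L$ and $\|f_t\|_\beta\le L$.

**Assumption 3.** For all $s\ne t$, $\ \mathbb E\big[|Z_s-Z_t|^2\mid Z_t\big]\le\omega(|s-t|)^2$ almost surely.

Assumption 3 holds if the paths have modulus of continuity $\omega$. It is void for $\omega\equiv\sqrt d$, so arbitrary dependence along a curve is covered. We write $\mathcal P$ for the set of laws of $Z$ satisfying assumptions 2 and 3. Unless stated otherwise, constants, including those in $\lesssim$ and $\asymp$, depend only on $\alpha,\beta,d,L,\nu_\pm$, and not on $m$, $n$ or $\omega$.

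### 2.2. Construction of the Estimator

Fix $(t,z)$, a bandwidth $h\in(0,1]$ and a depth $J\ge0$. After reflecting coordinates, we may suppose that $t\le1/2$ and $z\in[0,1/2]^d$. Let $K$ be a fixed Lipschitz kernel supported in $[0,1/2]^d$, with integral one and vanishing moments of orders $1,\dots,\lceil\beta\rceil-1$. An observation $Z_s$ yields the *response*
$$Y_s=h^{-d}K\big((Z_s-z)/h\big).$$
We define dyadic bins and weights by
$$\rho_j=\frac{2^{-j}}{2n},\qquad B_j=(t+\rho_{j+1},\,t+\rho_j],\qquad a_j=\max\Big\{1,\frac{h^2}{\omega(\rho_j)^2}\Big\},\qquad j\ge0. \tag{1}$$
Note that $a_j\le a_{j+1}\le4a_j$.

A curve is a *single of level $j$* if it has exactly one sampling time in $(t,t+\rho_0]$, and this time lies in $B_j$. It is a *pair of levels $(j,k)$*, with $k<j$, if it has exactly two times in that window, one in $B_j$ and one in $B_k$. We write $Y$ for the response in $B_j$ and $Y'$ for the response in $B_k$. Let $N_j$ and $N_{jk}$ count these singles and pairs.

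Starting from $\hat\mu_{-1}=0$ and $a_{-1}=1$, set
$$\hat\mu_j=\frac1{D_j}\Big[a_{j-1}\hat\mu_{j-1}+\sum_{\text{singles }j}Y+\sum_{k=0}^{j-1}a_k\sum_{\text{pairs }(j,k)}(Y-Y'+\hat\mu_k)\Big], \tag{2}$$
where $D_j=a_{j-1}+N_j+\sum_{k=0}^{j-1}a_kN_{jk}$. Each pair thus carries an estimate from a coarse bin to a finer one.

It remains to extrapolate to time $t$. Let $\ell=\lceil\alpha\rceil-1$. For $0\le q,i\le\ell$, let $\hat\Gamma_{qi}$ be the average of $((T-t)/\rho_J)^q$ over the times $T\in B_{J+2i}$ of the singles of that level, or $4^{-iq}$ if there are none. This matrix is always invertible (see lemma 5). The estimator is
$$\hat f_t(z)=\sum_{i=0}^{\ell}\hat\lambda_i\,\hat\mu_{J+2i},\qquad \hat\lambda=\hat\Gamma^{-1}(1,0,\dots,0)^\top. \tag{3}$$
It does not use $\nu$, and it reduces to $\hat\mu_J$ when $\alpha\le1$.

Recursions that combine matched and unmatched units go back to repeated surveys (Patterson, 1950). Summing low-variance differences across scales is the principle of multilevel Monte Carlo (Giles, 2008), which Giles et al. (2015) applied to densities. Here the available pairs are dictated by the random design.

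### 2.3. Optimality of the Marginal Density Estimates

**General case.** Put
$$S_j=1+\mathbf 1_{\{n\ge2\}}\sum_{k=0}^{j-1}2^{-k}a_k,\qquad V_J(h)=\sum_{j=0}^J\frac{2^j}{S_j}. \tag{4}$$
To a target accuracy $\delta\in(0,1]$ we associate
$$h_\delta=\delta^{1/\beta},\qquad J_\delta=\min\{j\ge0:\ \rho_j^\alpha\le\delta\ \text{ or }\ \omega(\rho_j)\le h_\delta\delta\},\qquad V(\delta)=V_{J_\delta}(h_\delta).$$
For real $m\ge1$, the rate is
$$\delta_{m,n}=\inf\big\{\delta\in(0,1]:\ m\,\delta^{2+d/\beta}\ge V(\delta)\big\}. \tag{5}$$

**Theorem 1.** *Under assumption 1, for all $m\ge3$, $n\ge1$, $t\in\mathbb T$ and $z\in[1/4,3/4]^d$,*
$$\inf_{\hat f}\sup_{\mathcal P}\ \mathbb E\,|\hat f_t(z)-f_t(z)|^2\asymp\delta_{m,n}^2, \tag{6}$$
$$\inf_{\hat f}\sup_{\mathcal P}\ \mathbb E\,\|\hat f-f\|_\infty^2\asymp\delta_{m/\log m,\,n}^2, \tag{7}$$
*where the infima run over all estimators and $\|\cdot\|_\infty$ is the supremum over $\mathbb T\times E$.*

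*Estimator (3), suitably tuned, satisfies the upper bound in (6) at every $z\in E$. A median of such estimators gives a nonnegative $\tilde f$ that attains (7) and satisfies*
$$\sup_{\mathcal P}\ \mathbb P\big(\|\tilde f-f\|_\infty>C\delta_{m/\log m,\,n}\big)\le m^{-2}. \tag{8}$$
*The lower bounds persist if $\nu$ is known and every path is required to have modulus $\omega$.*

**Remark 1.** The underlying risk bound, lemma 5, uses neither smoothness in $z$ nor the shape of $E$. Under assumptions 1 and 2 of Rommel et al. (2021), it gives mean-square consistency at every interior point of any compact $E$, uniformly in $n$. It suffices to take $\alpha=1$, $\omega\equiv\operatorname{diam}E$, $h\to0$, $J\to\infty$ and $(h^{-d}+J)2^J/m\to0$.

Let us explain formula (4). Level $j$ has about $m2^{-j}$ singles, each with variance $O(h^{-d})$. It also has about $m2^{-j-k}$ pairs with level $k$, whose increments have variance $O(h^{-d}/a_k)$. Step $j$ of (2) therefore has precision of order $mh^d2^{-j}S_j$, and the variances of the steps add up to $V_J(h)/(mh^d)$.

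The lower bound raises two difficulties:

1. Noiseless observations of one curve could reveal a perturbation exactly. We hide it in a random fluctuation present at every time scale, while keeping both paths and marginals regular.
2. All scales may contribute equally. We spread the perturbation across them like the potential in an electrical network, with $V_J(h)$ in the role of the effective resistance (see Lyons and Peres, 2016, chapter 2).

**Example of Hölder paths.** Let $\omega(u)=\Lambda u^\gamma$ with $\Lambda\ge1$ and $0\le\gamma\le1$. Set
$$\bar\alpha=\max\Big\{\alpha,\frac{\gamma\beta}{\beta+1}\Big\},\qquad\theta=\min\{1,2-2\gamma\},$$
$$r_1=m^{-\frac{\beta}{2\beta+d}},\qquad r_2=(mn)^{-\frac1{2+d/\beta+1/\bar\alpha}},\qquad r_3=(mn^{2\gamma+\theta})^{-\frac1{2+(d+2)/\beta+\theta/\bar\alpha}}.$$

**Theorem 2.** *The following hold, with constants that also depend on $\Lambda$ and $\gamma$.*

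1. *If $n=1$, then $\delta_{m,1}\asymp r_2$.*
2. *If $n\ge2$ and $\gamma\notin\{1/2,1\}$, then*
$$\delta_{m,n}\asymp r_1+\min\{r_2,r_3\}.$$
*For $\gamma\in\{1/2,1\}$ the same formula holds within a factor $O(\sqrt{\log m})$.*
3. *Let $\gamma=1$ and fix $n\ge2$. As $m\to\infty$, $\delta_{m,n}\asymp r_2$ if $\beta\le2\bar\alpha$, and*
$$\delta_{m,n}\asymp(\log m/m)^{\beta/(2\beta+d+2)}\quad\text{if }\beta>2\bar\alpha .$$
4. *Let $\gamma=1$, $\beta>\bar\alpha$ and $n=n_m$. As $m\to\infty$, $\delta_{m,n}\asymp r_1$ if and only if $n\gtrsim m^{1/(2\beta+d)}\sqrt{\log m}$.*

Here $r_1$ is the rate for $m$ complete curves, $r_2$ is the rate for $mn$ independent points, and $r_3$ comes from the increments. Without path regularity ($\gamma=0$), the minimax rate is $r_1+r_2$. For fixed $n\ge2$, the exponent is strictly better than for $n=1$ exactly when $(2\gamma-1)\beta>2\bar\alpha$.

## 3. Comparison with Binned Estimators

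Fix a Borel set $B\subset\mathbb T$ and a bounded measurable function $\Phi$, both deterministic but allowed to depend on $m,n,t,z,\nu$. The associated *binned average* is the mean of $\Phi(T,Z_T)$ over all observations with $T\in B$, or zero if there are none. This includes the kernel estimator in theorem 2 of Rommel et al. (2021), with any bin, bandwidth and bounded kernel.

**Proposition 1.** *In the setting of (6), every binned average has maximal mean squared error $\gtrsim\delta_{mn,1}^2$. For Hölder paths, its maximal root mean squared error is $\gtrsim r_1+r_2$.*

*Proof.* Compare it with the same statistic computed from $mn$ curves observed once. The indicators $\mathbf 1_{\{T_i^r\in B\}}$ have the same law in both experiments, and we condition on them. Each summand then has the same law in both. Summands from different curves are independent, while two summands from the same curve have covariance
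$$\operatorname{Var}\big(\mathbb E[\Phi(T,Z_T)\mid Z,\ T\in B]\big)\ge0.$$
Hence the mean squared error is at least that of the second experiment, to which (6) applies with $(mn,1)$. The last claim follows from theorem 2(1), from (6) and from $\delta_{m,n}\ge r_1$. ∎

For example, take Lipschitz paths, $d=1$, $\alpha=1$ and $\beta=4$.

| | Binned averages | Estimator (3), optimal |
|---|---|---|
| Error for fixed $n\ge2$ | $\gtrsim m^{-4/13}$ | $\asymp(\log m/m)^{4/11}$ |
| Points per curve needed for error $m^{-4/9}$ | $\gtrsim m^{4/9}$ | $\asymp m^{1/9}\sqrt{\log m}$ |

**Remark 2.** Theorem 1 of Rommel et al. allows any statistic that is uniformly consistent on i.i.d. samples. In the preprint version, the bin width $b$ need only satisfy $b\to0$ and $mb\to\infty$, and the proof works on the event that no curve is observed twice in the bin. For $n\ge2$, this event has probability tending to one only if $mb^2\to0$, and that statement does need a further condition. Indeed, take constant curves and modify the statistic to return zero on samples with a tie. Its behavior on i.i.d. samples from a density is unchanged, but if $mb^2\to\infty$ it returns zero on the bin with probability tending to one. Repeated observations of this kind are the source of the gain in (2).

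## 4. Application to the Mean Marginal Likelihood

With the normalized density scaling of Rommel et al. (2021), the score of a curve $y$ is
$$\mathrm{MML}(f,y)=\int_0^1\frac{f_t(y(t))}{\sup_E f_t}\,dt,\qquad\text{with } 0/0:=0.$$

**Corollary 1.** *Under assumptions 1 to 3, for any sequence $n=n_m$, almost surely for all large $m$,*
$$\sup_{y\in\mathcal C(\mathbb T,E)}|\mathrm{MML}(\tilde f,y)-\mathrm{MML}(f,y)|\le2C\,\delta_{m/\log m,\,n}.$$

*Proof.* Since $E$ has unit volume, $\sup_E f_t\ge1$. Replacing the denominator $\sup_E\tilde f_t$ by $\sup_Ef_t$ thus changes the integrand by at most $\|\tilde f-f\|_\infty$, and so does then replacing the numerator. Apply (8) and the Borel–Cantelli lemma. ∎

## 5. Conclusions

We have determined the minimax rate for the marginal densities of randomly sampled curves, including logarithmic factors, from one observation per curve to dense designs. When the paths are regular, pooling can lose a power of the sample size, and the multilevel estimator recovers it.

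The estimator is tuned with $\alpha$, $\beta$ and $\omega$, and it relies on the noiseless observations of the original model. Adaptation, measurement error and further gains from paths smoother than Lipschitz are not treated. We also do not claim that corollary 1 is optimal for the integrated score.

# Appendices

## A. Proof of the upper bounds

The upper bounds of theorem 1 rest on five lemmas. Call $\delta$ *admissible* for $m$ if it satisfies the inequality in (5).

**Lemma 1.** *The function $V$ is nonincreasing, $V(1)=1$, and $2^{J_\delta}\le\delta^{-1/\alpha}$. For $1\le m'\le m$,*
$$m^{-1/2}\le m^{-\beta/(2\beta+d)}\le\delta_{m,n}\lesssim m^{-1/(2+d/\beta+1/\alpha)},\qquad \delta_{m,n}\le\delta_{m',n}\le\sqrt{m/m'}\,\delta_{m,n}.$$

*Proof.* As $\delta$ increases, no $S_j$ decreases and $J_\delta$ does not increase. Also $J_1=0$. If $J=J_\delta\ge1$, minimality gives $2^{-J}/n=\rho_{J-1}>\delta^{1/\alpha}$. Thus $1\le V(\delta)\le2^{J+1}\le2\delta^{-1/\alpha}$, which yields the first chain of inequalities. Finally, if $\delta$ is admissible for $m$, then $\min\{1,\sqrt{m/m'}\,\delta\}$ is admissible for $m'$. ∎

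Write $\mu(s)=\mathbb EY_s$, $\mu_j=\mathbb E[\mu(T)\mid T\in B_j]$ and $\mu_{-1}=0$.

**Lemma 2.** *We have $|\mu(s)|\lesssim1$ and $\mathbb EY_s^2\lesssim h^{-d}$. For $s,s'\in[t,t+\rho_k]$,*
$$|\mu(s)-\mu(s')|\lesssim a_k^{-1/2},\qquad \mathbb E(Y_s-Y_{s'})^2\lesssim h^{-d}/a_k.$$

*Proof.* Let $Q=z+[0,h/2]^d$. The first two bounds follow from $\mathbb P(Z_s\in Q)\le Lh^d$. Since $K$ is bounded and Lipschitz,
$$|Y_s-Y_{s'}|\lesssim h^{-d}\min\{1,|Z_s-Z_{s'}|/h\}\big(\mathbf 1_Q(Z_s)+\mathbf 1_Q(Z_{s'})\big).$$
By assumption 3, the minimum has conditional second moment at most $1/a_k$, given either $Z_s$ or $Z_{s'}$. Take first and second moments, conditioning each term on the variable in its indicator. ∎

**Lemma 3.** *We have $\mathbb E[1/D_j]\lesssim2^j/(mS_j)$ and $\mathbb E[1/(1+N_j)]\lesssim2^j/m$.*

*Proof.* Let $p_j=\mathbb P(T\in B_j)$ and $p=\sum_jp_j$. Then $np_j\ge\nu_-2^{-j}/4$, $np\le\nu_+/2$ and $1-p\ge\nu_-/2$. Hence $(1-p)^n\ge e^{-np/(1-p)}\ge e^{-\nu_+/\nu_-}$, and
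$$\mathbb EN_j=mnp_j(1-p)^{n-1}\gtrsim m2^{-j},$$
$$\mathbb EN_{jk}=mn(n-1)p_jp_k(1-p)^{n-2}\gtrsim\mathbf 1_{\{n\ge2\}}\,m2^{-j-k}.$$
It follows that $\mathbb E[D_j-a_{j-1}]\gtrsim m2^{-j}S_j$.

If $X$ is a sum of independent variables in $[0,1]$, convexity gives $\mathbb Ee^{-uX}\le\exp(-(1-e^{-u})\mathbb EX)$. Therefore
$$\mathbb E\frac1{1+X}=\int_0^\infty e^{-u}\,\mathbb Ee^{-uX}\,du\le\frac1{\mathbb EX}.$$
Apply this to $N_j$ and to $(D_j-a_{j-1})/a_{j-1}$. Both are such sums, indexed by the curves. ∎

**Lemma 4.** *The error $e_j=\hat\mu_j-\mu_j$ satisfies $\mathbb Ee_j^2\lesssim(h^{-d}+j)V_j(h)/m$.*

*Proof.* Let $\mathcal G$ be the $\sigma$-field recording which bin, if any, contains each sampling time. Given $\mathcal G$, the times are independent of one another and of the curves, and a time in $B_j$ has law $\nu$ conditioned on $B_j$. Define $\zeta_j=a_{j-1}(\mu_{j-1}-\mu_j)$ and
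$$\xi_j=\sum_{\text{singles }j}(Y-\mu_j)+\sum_{k<j}a_k\sum_{\text{pairs }(j,k)}(Y-Y'-\mu_j+\mu_k).$$
Each curve contributes at most one term to at most one $\xi_j$. Given $\mathcal G$, all these terms are therefore independent and centered. Lemma 2 gives
$$\mathbb E[\xi_j^2\mid\mathcal G]\lesssim h^{-d}D_j,\qquad\zeta_j^2\lesssim a_{j-1}\le D_j.$$
By (2), with $e_{-1}=0$,
$$e_j=\frac{a_{j-1}e_{j-1}+\sum_{k<j}a_kN_{jk}e_k}{D_j}+\frac{\xi_j+\zeta_j}{D_j}.$$
The coefficients of the earlier errors are nonnegative, $\mathcal G$-measurable and of sum at most one. By induction, $e_j=\sum_{i=0}^j\pi_{ji}(\xi_i+\zeta_i)/D_i$ with $\mathcal G$-measurable $\pi_{ji}\in[0,1]$. Using independence for the $\xi_i$ and the Cauchy–Schwarz inequality for the $\zeta_i$, we obtain
$$\mathbb E[e_j^2\mid\mathcal G]\lesssim(h^{-d}+j+1)\sum_{i=0}^j\frac1{D_i}.$$
Lemma 3 concludes the proof. ∎

**Lemma 5.** *Estimator (3) is well defined, and*
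$$\mathbb E|\hat f_t(z)-\mu(t)|^2\lesssim\min\{\rho_J^\alpha,\ \omega(\rho_J)/h\}^2+\frac{(h^{-d}+J)V_J(h)}m.$$

*Proof.* Let $\Gamma_{qi}=\mathbb E[((T-t)/\rho_J)^q\mid T\in B_{J+2i}]$. Column $i$ of either $\Gamma$ or $\hat\Gamma$ is an average of vectors $(1,u,\dots,u^\ell)^\top$ with $u\in[4^{-i}/2,4^{-i}]$. These closed intervals are disjoint. By multilinearity, each determinant is an average of Vandermonde determinants that have the same sign and are bounded away from zero. Both inverses are thus bounded.

Let $\lambda=\Gamma^{-1}(1,0,\dots,0)^\top$. The vectors $\lambda$ and $\hat\lambda$ are bounded, and the entries of each sum to one. Conditioning on $\mathcal G$ and using lemma 3,
$$\mathbb E|\hat\lambda-\lambda|^2\lesssim\mathbb E\|\hat\Gamma-\Gamma\|^2\lesssim\sum_{i}\mathbb E\frac1{1+N_{J+2i}}\lesssim\frac{2^J}m.$$
Now write
$$\hat f_t(z)-\mu(t)=\sum_i\hat\lambda_ie_{J+2i}+\sum_i(\hat\lambda_i-\lambda_i)(\mu_{J+2i}-\mu(t))+\sum_i\lambda_i(\mu_{J+2i}-\mu(t)).$$

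The first sum is controlled by lemma 4, since the monotonicity of $S_j$ gives $V_{J+2\ell}(h)\lesssim V_J(h)$.

By lemma 2 and $S_J\le3a_J$, the second sum has second moment $\lesssim2^J/(ma_J)\lesssim V_J(h)/m$.

The third sum is $O(a_J^{-1/2})=O(\omega(\rho_J)/h)$ by lemma 2. It is also $O(\rho_J^\alpha)$. Indeed, by assumption 2, $\mu(s)-\mu(t)$ is a combination of $(s-t)^q$, $1\le q\le\ell$, up to $O(|s-t|^\alpha)$, and $\lambda$ annihilates the bin averages of these powers. ∎

**Proof of the upper bounds in theorem 1.** By lemma 1, $\delta=\min\{1,2\delta_{m,n}\}$ is admissible. Take $h=h_\delta$ and $J=J_\delta$, so that $J\lesssim\log(1/\delta)\lesssim h^{-d}$. The moment conditions on $K$ give $|\mu(t)-f_t(z)|\lesssim h^\beta=\delta$. By lemma 5, the risk is $\lesssim\delta^2+V(\delta)/(mh^d)\le2\delta^2$, at every $(t,z)$.

For uniform loss we use the median device of Nemirovsky and Yudin (1983). Take a grid $\mathcal N$ of $\mathbb T\times E$ with mesh of order $m^{-1/\min\{\alpha,\beta,1\}}$. Then $\log|\mathcal N|\lesssim\log m$, and $f$ varies by $O(1/m)$ between a point and its nearest node. Let $k\asymp\log m$ be the least odd integer with $|\mathcal N|e^{-k/8}\le m^{-2}$. If $k>m$, then $m$ is bounded and $\tilde f\equiv1$ suffices by lemma 1.

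Otherwise, form $k$ disjoint groups of $\lfloor m/k\rfloor$ curves. At each node, take the median of the $k$ estimates and truncate it to $[0,L]$. Extend it to $\mathbb T\times E$ by the value at a nearest node. By the pointwise bound, lemma 1 and Markov's inequality, each estimate errs by more than $C'\delta_{m/\log m,n}$ with probability at most $1/4$. By Hoeffding's inequality, the median does so with probability at most $e^{-k/8}$. A union bound proves (8). The upper bound in (7) follows, since $\|\tilde f-f\|_\infty\le L$ and $\delta_{m/\log m,n}\ge m^{-1/2}$. ∎

## B. Proof of the lower bounds

Let $m'=m$ for (6). For (7), let $m'=m/\log m$ and fix any $t$. Put
$$\delta=24^{-\beta}\delta_{m',n},\qquad h=h_\delta\le1/24,\qquad J=J_\delta,\qquad V=V(\delta).$$
Since $\delta$ is not admissible for $m'$, and $J$ is minimal,
$$m'\delta^2h^d<V,\qquad\text{and, if }J\ge1,\quad\delta\le2^\alpha\rho_J^\alpha,\quad h\delta\le2\omega(\rho_J). \tag{9}$$
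Choose disjoint cubes $C_l=c_l+[-3h,3h]^d\subset(0,1)^d$ for $1\le l\le M$. For (6), take $M=1$ and $c_1=z$. For (7), take $M=\lfloor1/(8h)\rfloor^d\ge3$, so that $\log M\gtrsim\log m$ by lemma 1.

**Time scales.** Let $\tau$ be smooth, even, nonincreasing on $\mathbb R_+$, equal to one on $[0,1/2]$ and to zero on $[1,\infty)$. Set $\tau_0=1$, $\tau_{J+1}=0$, and $\tau_k(s)=\tau((s-t)/\rho_k)$ for $1\le k\le J$. The functions $\chi_k=\tau_k-\tau_{k+1}$, $0\le k\le J$, are nonnegative and sum to one. For each fixed $q$ they satisfy $|\chi_k^{(q)}|\lesssim\rho_k^{-q}$.

Call $k$ *active* at $s$ if $\chi_k(s)>0$. This forces $|s-t|<\rho_k$ when $k\ge1$, and $|s-t|>\rho_{k+2}$ when $k<J$. Hence, if $j(s)$ is the largest active index, only $j(s)$ and $j(s)-1$ can be active.

Let $W_0,\dots,W_J$ be independent with density $\frac{15}{16}(1-w^2)^2$ on $[-1,1]$. For a small constant $\kappa\in(0,1]$, define the fluctuation
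$$X(s)=\kappa\sum_{k=0}^J\sigma_kW_k\chi_k(s),\qquad\sigma_k=ha_k^{-1/2}=\min\{h,\omega(\rho_k)\},$$
and the perturbation profile
$$g(s)=\sum_{k=0}^Jg_k\chi_k(s),\qquad g_k=\sum_{i=0}^k\Delta_i,\qquad\Delta_i=\frac{2^i}{S_iV}.$$
Then $|X|\le h$, $0\le g\le1$ and $g(t)=g_J=1$.

**Processes.** Let $U$ be uniform on $[0,2)\times[0,1]^{d-1}$ and independent of $W$. Let $\mathbf e$ be the first basis vector, and let
$$F(x)=(\operatorname{dist}(x_1,2\mathbb Z),x_2,\dots,x_d).$$
The map $F$ is $1$-Lipschitz, and $F(U+u\mathbf e)$ is uniform on $E$ for every real $u$. Fix a smooth $v$ supported in $[-2,2]^d$ with $v(x)=x_1$ on $[-1,1]^d$. Let $\eta=\varepsilon\delta$ for a small constant $\varepsilon\in(0,1]$. For $I\subset\{1,\dots,M\}$, let $Q_I$ be the law of
$$Z_s=F\Big(U+\Big[X(s)+\eta h\,g(s)\sum_{l\in I}v\Big(\frac{U-c_l}h\Big)\Big]\mathbf e\Big). \tag{10}$$

**Lemma 6.** *For small enough constants $\kappa,\varepsilon$, every $Q_I$ lies in $\mathcal P$ and has paths with modulus $\omega$. Its marginal densities satisfy*
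$$f_t(c_l)=1-\mathbf 1_{\{l\in I\}}\frac{\eta}{2(1+\eta)}.$$

*Proof.* Any modulus satisfies $\omega(\rho)\min\{1,u/\rho\}\le\omega(u)$. At most four indices are active at $s$ or $s'$, so $|X(s)-X(s')|\lesssim\kappa\,\omega(|s-s'|)$. If $J=0$, then $g$ is constant. Otherwise, by (9),
$$\eta h|g(s)-g(s')|\lesssim\varepsilon\,\omega(\rho_J)\min\{1,|s-s'|/\rho_J\}\le\varepsilon\,\omega(|s-s'|).$$
Thus the paths have modulus $\omega$ for small $\kappa,\varepsilon$.

For small $|p|$, the map $x\mapsto x+pv(x)\mathbf e$ is a diffeomorphism equal to the identity outside $[-2,2]^d$. Write $1+\varphi(p,x)$ for the Jacobian determinant of its inverse. Then $\varphi$ is smooth, vanishes for $x\notin[-2,2]^d$, and equals $p$ times a smooth function. Conditioning on $W$ and changing variables in (10), we get
$$f_s(y)=1+\frac12\sum_{l\in I}\mathbb E\,\varphi\Big(\eta g(s),\frac{y-c_l-X(s)\mathbf e}h\Big),\qquad y\in E. \tag{11}$$
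Here we used that the $l$-th term is supported in $C_l$, where $F$ is the identity.

The supports are disjoint, and $|g^{(q)}|+|X^{(q)}|/h\lesssim\rho_J^{-q}$. So for each fixed $q\ge0$, the derivatives of order $q$ of $f-1$ are $O(\eta\rho_J^{-q})$ in time and $O(\eta h^{-q})$ in space. Interpolating between consecutive orders and using (9),
$$\|f_s-1\|_\beta\lesssim\eta h^{-\beta}=\varepsilon,\qquad\|s\mapsto f_s(y)-1\|_\alpha\lesssim\eta\rho_J^{-\alpha}\lesssim\varepsilon\quad(J\ge1).$$
If $J=0$, then $f$ is constant in time and the second norm is $O(\eta)$. Since $L>1$, assumption 2 holds for small $\varepsilon$.

Finally, $\varphi(\eta,x)=-\eta/(1+\eta)$ on $[-1,1]^d$. As $g(t)=1$ and $|X(t)|\le h$, (11) gives the value of $f_t(c_l)$. ∎

From now on $\kappa$ is fixed, and implicit constants do not depend on $\varepsilon$. For a path law $Q$, let $\bar Q$ be the law of the $n$ observations of one curve, including their times. Write $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$.

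**Lemma 7.** *For each $l$, $H^2(\bar Q_{\{l\}},\bar Q_\emptyset)\lesssim\eta^2h^d/V$.*

*Proof.* The times have the same law under both hypotheses. We may therefore bound the squared distance given $T_1,\dots,T_n$, and then average.

*Step 1: absorbing the perturbation.* Let $j_1\ge j_2$ be the two largest of $j(T_1),\dots,j(T_n)$, counted with multiplicity, with $j_2=-\infty$ if $n=1$. Let $T_*$ attain $j_1$, and put $g_*=g(T_*)$. Define
$$\mathcal K=\{k:0\le k\le j_2\}\ \text{ if }j_2\le j_1-2,\qquad\mathcal K=\{0,\dots,j_1\}\ \text{ otherwise}.$$
With $A=\eta h\,v((U-c_l)/h)$, set
$$U'=U+g_*A\mathbf e,\qquad W_k'=W_k+\mathbf 1_{\{k\in\mathcal K\}}\frac{(g_k-g_*)A}{\kappa\sigma_k}.$$
For each $i$, either all indices active at $T_i$ lie in $\mathcal K$, or $T_i=T_*$ and none of them does. In both cases,
$$g_*+\sum_{k\in\mathcal K}(g_k-g_*)\chi_k(T_i)=g(T_i).$$
Consequently, the perturbed observations built from $(U,W)$ equal the unperturbed observations built from $(U',W')$. By data processing, it suffices to compare the laws of these two pairs.

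*Step 2: the conditional distance.* The density of $U'$ is $\frac12[1+\varphi(\eta g_*,(\cdot-c_l)/h)]$ on the support of $U$. So the squared distance between $(U',W)$ and $(U,W)$ is $O(\eta^2g_*^2h^d)$.

The map $U\mapsto U'$ is bijective. Given $U'$, the vector $W'$ is therefore a deterministic translate of $W$. The square root of the density of $W_k$ lies in $H^1(\mathbb R)$, so a translation by $u$ costs $O(u^2)$ in $H^2$. Moreover, $H^2$ is subadditive over products, and $\mathbb EA^2\lesssim\eta^2h^{d+2}$. By the triangle inequality through $(U',W)$, the conditional squared distance is
$$\lesssim\eta^2h^d\Big[g_*^2+\sum_{k\in\mathcal K}a_k(g_k-g_*)^2\Big].$$

If $j_1=0$, then $g_*=g_0$ and the sum vanishes. Otherwise $g_{j_1-1}\le g_*\le g_{j_1}$. Every $k\in\mathcal K$ with $k<j_1$ then satisfies $k\le j_2$ and $|g_k-g_*|\le g_{j_1}-g_k$. The index $k=j_1$ occurs only if $j_2\ge j_1-1$, and it contributes at most $4a_{j_1-1}(g_{j_1}-g_{j_1-1})^2$. In all cases the bracket is at most
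$$g_{j_1}^2+5\sum_{0\le k<j_1,\ k\le j_2}a_k(g_{j_1}-g_k)^2. \tag{12}$$

*Step 3: averaging over the times.* For $k\ge1$, we have $\mathbb P(j(T_i)\ge k)\le2\nu_+\rho_k=\nu_+2^{-k}/n$. Union bounds over indices and over pairs of indices give
$$\mathbb P(j_1=j)\lesssim2^{-j},\qquad\mathbb P(j_1=j,\ j_2\ge k)\lesssim\mathbf 1_{\{n\ge2\}}2^{-j-k}\quad(0\le k<j).$$
The first bound is trivial for $j=0$, and the second follows from the first for $k=0$.

Set $g_{-1}=0$. By the Cauchy–Schwarz inequality,
$$(g_j-g_k)^2\lesssim\sum_{k<i\le j}2^{(j-i)/2}\Delta_i^2,\qquad-1\le k<j.$$
Since $\sum_{j\ge i}2^{-j}2^{(j-i)/2}\lesssim2^{-i}$, exchanging sums shows that the expectation of (12) is
$$\lesssim\sum_{i=0}^J2^{-i}\Delta_i^2\Big(1+\mathbf 1_{\{n\ge2\}}\sum_{k=0}^{i-1}2^{-k}a_k\Big)=\sum_{i=0}^J2^{-i}S_i\Delta_i^2=\frac1V.\qquad∎$$

**Proof of the lower bounds in theorem 1.** Let $[M]=\{1,\dots,M\}$ and
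$$P_0=\tfrac12(Q_\emptyset+Q_{[M]}),\qquad P_l=\tfrac12(Q_\emptyset+Q_{[M]\setminus\{l\}}),\quad l\in[M].$$
These laws have paths with modulus $\omega$, and they lie in $\mathcal P$ by convexity of Hölder balls. By lemma 6, the marginal density of $P_l$ at $(t,c_l)$ differs by at least $\eta/8$ from that of every other $P_{l'}$, including $P_0$.

The perturbations in (10) act on the disjoint events $\{U\in C_l\}$. Hence
$$P_0-P_l=\tfrac12(Q_{\{l\}}-Q_\emptyset),\qquad Q_\emptyset\le2P_0,\qquad Q_{\{l\}}\le2P_0.$$
These relations pass to the observation laws. Let $q_0,q_l\le2$ be the densities of $\bar Q_\emptyset,\bar Q_{\{l\}}$ with respect to $\bar P_0$. Then
$$\mathrm{KL}(\bar P_l,\bar P_0)\le\chi^2(\bar P_l,\bar P_0)=\frac14\int(q_l-q_0)^2\,d\bar P_0\le2H^2(\bar Q_{\{l\}},\bar Q_\emptyset).$$
By lemma 7 and (9),
$$\mathrm{KL}(\bar P_l^{\otimes m},\bar P_0^{\otimes m})\lesssim\varepsilon^2\,m/m'.$$
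For a small enough constant $\varepsilon$, this is at most $1$ in the pointwise case and at most $(\log M)/10$ in the uniform case.

We apply Tsybakov (2009, theorems 2.2 and 2.5) in the following form. Suppose that $M+1$ hypotheses are pairwise $2s$-separated in a semidistance. Suppose also that their Kullback divergences to hypothesis $0$ are at most $1$ if $M=1$, or at most $(\log M)/10$ if $M\ge2$. Then any estimator errs by at least $s$, under one of the hypotheses, with probability bounded below by a positive absolute constant. Taking $s=\eta/16\asymp\delta_{m',n}$ proves both lower bounds. ∎

## C. Explicit rates for Hölder paths

**Proof of theorem 2.** For $\delta\in(0,1]$, write $h=\delta^{1/\beta}$, $b=\delta^{1/\bar\alpha}$, $x=hn^\gamma$ and $J=J_\delta$. The definitions give
$$2^J\asymp\max\{1,(nb)^{-1}\},\qquad a_k\asymp1+x^22^{2\gamma k}.$$
By the scaling argument of lemma 1, replacing $V$ on $[m^{-1/2},1]$ by a nonincreasing function $V^\circ\ge1$ that is within a factor $c\ge1$ of it changes (5) by a factor $O(\sqrt c)$. On this interval, $J\lesssim\log m$.

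*Part 1.* If $n=1$, then $S_j=1$ and $V\asymp1/b$, which gives $r_2$.

*Part 2.* Let $n\ge2$ and $\gamma\ne1/2$. Summing the geometric series in (4),
$$2^j/S_j\asymp\min\{2^j,\ 2^{\theta j}x^{-2}\},\qquad j\ge1. \tag{13}$$
If also $\gamma\neq1$, then $\theta>0$ and the sum over $j$ is comparable to its last term. Hence
$$V\asymp V^\circ:=1+\min\{(nb)^{-1},\ (nb)^{-\theta}x^{-2}\}.$$
This also holds when $nb\ge1$, where both sides are of order one. Equating $m\delta^{2+d/\beta}$ with $1$, $(nb)^{-1}$ and $(nb)^{-\theta}x^{-2}$ gives $r_1$, $r_2$ and $r_3$ respectively, which proves the formula.

For $\gamma=1$, (13) gives $V^\circ\lesssim V\lesssim(J+1)V^\circ$. For $\gamma=1/2$, we have $S_j\asymp1+jx^2$, so $V^\circ/(J+1)\lesssim V\lesssim V^\circ$. This proves the two boundary cases.

*Part 3.* For $\gamma=1$ and $n\ge2$, (13) reads
$$V\asymp1+\sum_{j=1}^J\min\{2^j,(nh)^{-2}\}. \tag{14}$$
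Fix $n$, so that $2^J\asymp\delta^{-1/\bar\alpha}$. If $\beta\le2\bar\alpha$, then $2^J\lesssim h^{-2}$ and $V\asymp2^J$. If $\beta>2\bar\alpha$, then for small $\delta$ a fixed positive proportion of the terms in (14) equal $(nh)^{-2}$, so $V\asymp\delta^{-2/\beta}\log(e/\delta)$. Solving (5) gives both claims.

*Part 4.* We always have $\delta_{m,n}\ge r_1$. Since $V$ is nonincreasing, $\delta_{m,n}\lesssim r_1$ holds if and only if $V(Cr_1)$ stays bounded for some constant $C$. At $\delta=Cr_1$, we have $h\asymp m^{-1/(2\beta+d)}$ and $2^J\asymp\max\{1,h/(bx)\}$. Because $\beta>\bar\alpha$, the ratio $h/b$ grows like a positive power of $m$.

If $x\gtrsim\sqrt{\log m}$, then (14) gives $V\lesssim1+J/x^2\lesssim1$. Conversely, along any subsequence with $x=o(\sqrt{\log m})$, we have $J\asymp\log m$ and
$$V\gtrsim J\min\{2^{J/2},x^{-2}\}\to\infty.$$
This bound is also valid for $n=1$, where $V\asymp2^J$. Since $x=nh$, the claim follows. ∎
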